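# Optimal Experimental Design for Sparse Causal Graphs with Latent Variables: Θ(d² + log log n) Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many interventions are needed to learn a causal graph on $n$ observed variables together with the location of all its latent confounders. We use the model of Kocaoglu, Shanmugam and Bareinboim: each latent has two children, interventions are adaptive and may have any size, tests are exact, and faithfulness holds for independence and do-see tests. Suppose each variable has at most $d$ observed neighbors and shares latents with at most $d$ others, where $2\le d<n$. We prove that $\Theta(d^2+\log\log n)$ interventions are necessary and sufficient for randomized algorithms, and $\Theta(d^2+\log n)$ for deterministic ones, with absolute constants. For fixed $d$ the two optima are $(1+o(1))\log_2\log_2 n$ and $(1+o(1))\log_2 n$. The previous bound was $O(d\log^2 n+d^2\log n)$. Our main step shows that once the ancestral relations are known, $O(d^2)$ interventions recover every edge and every latent, however large $n$ is. If a variable may share latents with $b\ge d$ others, the $d^2$ in the upper bounds becomes $d^2\log(2b/d)$, which is optimal within a factor $O(\log d)$. The lower bounds hold even for algorithms that see each post-interventional distribution in full.

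## 1 Introduction

Experiments are the standard way to tell a causal effect from a hidden common cause. They are also expensive, so it is natural to ask how few of them reveal the structure of a system.

Without latent variables the answer is well understood. About $\log n$ interventions are necessary and sufficient for deterministic algorithms [8], and randomization reduces this to $\Theta(\log\log n)$ [11]. The hard instances are dense: graphs of degree $d$ need only $O(\log d)$ interventions [10].

Kocaoglu, Shanmugam and Bareinboim [12] posed the problem of recovering the whole graph, latents included, from few interventions. They showed that $O(d\log^2 n+d^2\log n)$ suffice when the observable graph has degree $d$. The second term comes from covering all non-edges by independent sets [2], and it is paid however sparse the latents are. Addanki et al. [1] gave a bound of $O(n\tau\log n+n\log n)$ in terms of a collider parameter $\tau$. Xu and Zhang [18] extended the covering approach to cyclic graphs and proved worst-case lower bounds for methods based on independence tests.

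In this paper we determine the optimal number of interventions for sparse graphs, jointly in the degree and the number of variables. The costs of the two parameters turn out to add. Our contributions, under the assumptions stated below, are as follows:

- We give a deterministic algorithm that turns the ancestral relations into the full graph using $O(d^2)$ interventions, when the observable and latent degrees are at most $d$. Locating the latents alone requires $d^2/12$.
- For fixed degrees, we learn the ancestral relations using $(1+o(1))\log_2\log_2 n$ randomized interventions. We prove that $\log_2\log_2 n-3$ are necessary already for degree two.

### Background

We use structural causal models [15] with a set $V$ of $n$ finite-valued observed variables. Each is a function of its observed parents, its latent parents and private noise. Latents and noises are mutually independent, and each latent has two observed children.

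The *observable graph* $D$ is the DAG induced on $V$. The *latent graph* $\Lambda$ is the undirected graph joining two variables when they share a latent. The goal is to output $(D,\Lambda)$. We write $d$ for a bound on the degree of $D$ (in-degree plus out-degree) and $b$ for a bound on the degree of $\Lambda$. The words *parent*, *child*, *adjacent* and *independent set*, and the symbols $\mathrm{Pa}$ and $\mathrm{Ch}$, refer to $D$ unless stated otherwise. For a set $T$ we put $\mathrm{Pa}(T)=\bigcup_{X\in T}\mathrm{Pa}(X)$, which may meet $T$. Induced subgraphs are written $D[W]$ and $\Lambda[W]$. Logarithms are base 2.

An intervention is described by the set $U\subseteq V$ that it leaves *free*. Every variable outside $U$ is set to an independent uniform value, so in the *mutilated graph* it has no incoming edges. The learner receives the resulting distribution $P_U$ on $V$, and may use it to choose later interventions. As in [12], we make two assumptions and call a model *admissible* if it satisfies both.

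- **(F) Faithfulness.** For every $U$, the conditional independences of $P_U$ are exactly the d-separations among observed variables in the mutilated graph.
- **(DS) Do-see faithfulness.** If $X\to Y$ and the two share a latent, then $P(Y\mid X,\mathrm{do}(V\setminus\{X,Y\}))\ne P(Y\mid \mathrm{do}(V\setminus\{Y\}))$ for some values.

Let $\mathrm{Det}(n,d,b)$ be the least $k$ such that a deterministic algorithm with at most $k$ interventions learns every admissible model with these parameters. Define $\mathrm{Rand}(n,d,b)$ likewise for randomized algorithms that succeed on each model with probability at least $2/3$.

### Results and outline of the paper

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $n\ge16$ and $2\le d\le b<n$,*

$$\max\Big\{\log\log n-3,\ \frac{c\,d^2\log b}{\log d}\Big\}\le \mathrm{Rand}(n,d,b)\le \log\log n+\tfrac12\log\log\log n+Cd^2\log\frac{2b}{d},$$

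$$\max\Big\{\lfloor\log n\rfloor,\ \frac{c\,d^2\log b}{\log d}\Big\}\le \mathrm{Det}(n,d,b)\le \log n+\tfrac12\log\log n+Cd^2\log\frac{2b}{d}.$$

*In particular, $\mathrm{Rand}(n,d,d)=\Theta(d^2+\log\log n)$ and $\mathrm{Det}(n,d,d)=\Theta(d^2+\log n)$.*

The algorithms need to know $d$ but not $b$. They use only do-see tests and independence tests with at most $d$ conditioning variables. The randomized algorithm is always correct, and it meets its bound with probability at least $1-2/n^2$. Taking $b=n-1$ gives the unrestricted setting of [12], where we obtain a deterministic algorithm with $O(d^2\log(2n/d))$ interventions.

We keep the three stages of [12] and give a new algorithm for each:

$$\emptyset\xrightarrow{(a)}\text{Ancestral relations}\xrightarrow{(b)}\text{Observable graph}\xrightarrow{(c)}\text{Latents}.$$

(a) A random partition yields a proper coloring of the unknown graph $D$ with few colors. It then suffices to separate the colors (Section 3).

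(b) One known parent of each variable serves as an instrument. It exposes the children of that variable even while the variable is free (Section 4).

(c) Repeated halving covers all pairs by $O(d^2)$ sets that induce matchings. Latents found earlier in the recursion tell us how to test inside these sets (Section 5).

Section 6 gives the lower bounds. Theorem 1 follows from Theorems 2–5, since $\log b=O(d^2\log(2b/d))$. Proofs are in the Appendix.

## 2 Pairwise Tests and a Simple Baseline

We first collect the tests that we use. Part (a) below is Lemma 1 of [12], and part (c) extends their test for non-adjacent pairs.

**Lemma 1.** *Consider $P_U$ in an admissible model.*

*(a) Variables $X\notin U$ and $Y\in U$ are dependent if and only if $D$ has a directed path from $X$ to $Y$ whose vertices other than $X$ lie in $U$.*

*(b) Adjacent variables in $U$ are dependent. If $X,Y\in U$ are dependent, then their components in $D[U]$ either coincide or contain two variables, one from each, that share a latent or a parent.*

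*(c) Let $X,Y\in U$ be non-adjacent. Suppose $X$ has no free parent, and no free parent of $Y$ has a free parent or shares a latent with $X$. Then $X$ and $Y$ share a latent if and only if they are dependent given $\mathrm{Pa}(X)$.*

We say that a pair is *decided* once we know whether it shares a latent. By (c), freeing an independent set decides all pairs inside it. The baseline of [12] therefore covers the non-edges of $D$ by independent sets.

This costs a logarithm even when $D$ is a perfect matching $X_i\to Y_i$. An independent set containing $X_i$ and $Y_j$ omits $X_j$, so the sets must separate all the tails, and $\log(n/2)$ of them are needed. But if the tails are known to share no latents, then by (c) a single observational distribution decides every pair $(X_i,Y_j)$ with $i\ne j$. Section 5 reduces every sparse graph to this example.

## 3 Learning Ancestral Relations from a Coloring

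Let $\sigma(K)$ be the least $k$ with $\binom{k}{\lfloor k/2\rfloor}\ge K$. By Stirling's formula, $\sigma(K)=\log K+\frac12\log\log K+O(1)$ for $K\ge2$. The next lemma combines Theorem 1 of [12] with optimal separating systems [16]. Separating colors in place of vertices is familiar from [10, 14].

**Lemma 2.** *Given a proper $K$-coloring of $D$, $\sigma(K)$ interventions determine all ancestral relations.*

With latents, the observational distribution need not provide a useful coloring: in a graph of degree two, every pair can be dependent given every conditioning set. We obtain a coloring by breaking the graph at random into small pieces. This is the shattering idea from algorithms for the local lemma and from distributed computing [5, 6].

> **Algorithm 1: LearnAncestors**
> 1. Give each variable one of $12d$ colors, independently and uniformly.
> 2. Free each color class in turn. Let $H$ join the pairs within a class that are found dependent.
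> 3. Color $H$ greedily. Label each variable by its pair of colors.
> 4. Apply Lemma 2 to these labels.

**Lemma 3.** *The labels always form a proper coloring of $D$. With probability at least $1-2/n^2$, there are $O(d(b+d^2)\log n)$ labels.*

Lemmas 2 and 3 give the first part of the next theorem. For the second, apply Lemma 2 with $K=n$.

**Theorem 2.** *For admissible models with $n\ge16$ and $2\le d\le b$, Algorithm 1 outputs the ancestral relations. With probability at least $1-2/n^2$ it uses at most $\log\log n+\frac12\log\log\log n+O(d+\log b)$ interventions. Deterministically, $\sigma(n)$ interventions suffice.*

## 4 Learning the Observable Graph with Instruments

Assume that the ancestral relations are known, and fix a topological order. For each non-source $X$, let $p(X)$ be its last proper ancestor in this order. Then $p(X)$ is a parent of $X$.

Our aim is to partition $V$ into $O(d^2)$ independent sets. Suppose $X$ is free and $p(X)$ is not. Every free child of $X$ then depends on $p(X)$. We can therefore either certify that $X$ has no free child, or find a new member of the small set $\mathrm{Ch}(X)\cup\mathrm{Ch}(p(X))$.

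> **Algorithm 2: LearnObservable**
> 1. Mark every non-source $X$ active and give it an empty list $L(X)$.
> 2. While some variable is active, perform the following round.
>    - Color the active variables with at most $4d-1$ colors, so that each $X$ differs from all active members of $L(X)\cup\{p(X)\}$.
>    - Free each color class $U$. For $X\in U$, let $R(X)$ be the set of variables in $U\setminus\{X\}$ that depend on $p(X)$.
>    - If $R(X)$ is empty, retire $X$. Otherwise add the earliest member of $R(X)$ to $L(X)$.
> 3. Group the retired variables by the round and color in which they retired. Free each group. The parents of a member are the intervened variables on which it depends.

**Theorem 3.** *Given the ancestral relations of an admissible model whose observable graph has degree at most $d$, Algorithm 2 outputs $D$ using at most $16d^2$ interventions. No bound on the latent degree is needed.*

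## 5 Locating the Latents

We now assume that $D$ is known. Latents between adjacent variables can be found with $4d^2$ interventions by the do-see procedure of [12, Theorem 7]. It remains to decide the non-adjacent pairs.

### 5.1 Latents across a Matching

**Lemma 4.** *Let $A,B$ be disjoint sets such that the edges of $D[A\cup B]$ form a matching between $A$ and $B$. Suppose $\Lambda[A]$ and $\Lambda[B]$ are known and have degree at most $y$. Then $O(\log(2+y))$ interventions decide all non-adjacent pairs in $A\times B$.*

### 5.2 Latents across a Cut

To reach matchings, we split both sides of a cut in half and recurse on the four resulting pairs. Each pair is split in its own way, so only the edges inside that pair constrain the split. Repeated halving by the local lemma is a technique of Alon [3].

Put $h=10^6$ and $\rho(x)=\frac12+x^{-1/3}$. We make no attempt to optimize constants.

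**Lemma 5.** *Let $y\ge x\ge h$. Consider three graphs on the same vertex set, with degrees at most $z_1=z_2=x$ and $z_3=y$. The vertices can be 2-colored so that, in graph $i$, every vertex has at most $\rho(x)z_i$ neighbors of each color.*

**Lemma 6.** *Let $A,B$ be disjoint sets such that $D[A\cup B]$ has degree at most $x$, where $x\ge1$. Suppose $\Lambda[A]$ and $\Lambda[B]$ are known and have degree at most $b$. Then $O(x^2\log(2+b/x))$ interventions decide all non-adjacent pairs in $A\times B$.*

### 5.3 The Full Algorithm

Lemma 6 needs the latents within each side, but no information about those across the cut. This permits divide and conquer.

> **Algorithm 3: LearnLatents$(W,x)$**, where $D[W]$ has degree at most $x$
> 1. If $x<h$, partition $W$ into at most $h$ independent sets. Free each one, apply Lemma 6 to every two of them, and return.
> 2. Otherwise use Lemma 5 to split $W$ into $A$ and $B$, each inducing degree at most $\rho(x)x$ in $D$.
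> 3. Run LearnLatents$(A,\rho(x)x)$ and LearnLatents$(B,\rho(x)x)$.
> 4. Apply Lemma 6 to $A$ and $B$.

**Theorem 4.** *Consider an admissible model with known observable graph of degree at most $d$, and unknown latent graph of degree at most $b$. The do-see procedure followed by LearnLatents$(V,d)$ finds $\Lambda$ deterministically, using $O(d^2\log(2+b/d))$ interventions.*

## 6 Lower Bounds

A distribution carries more information than its conditional independences. For lower bounds against all algorithms, we need admissible models whose post-interventional distributions agree exactly.

### 6.1 Models with Prescribed Moments

Let the observed variables take values $\pm1$, and write $x^T=\prod_{i\in T}x_i$. Let $\mu_i$ be the mean of variable $i$ given its observed and latent parents. Define

$$M_T(x)=\mathbb E\prod_{i\in T}\mu_i,$$

where the observed parents are fixed according to $x$ and the expectation is over the latents. Then

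$$F_U(x):=2^nP_U(x)=\mathbb E\prod_{i\in U}(1+x_i\mu_i)=\sum_{T\subseteq U}x^TM_T(x).\tag{1}$$

The function $M_T$ depends only on $x_{\mathrm{Pa}(T)}$. It factors over the components of $\Lambda[T]$, which is the c-component factorization [17].

For $G=(D,\Lambda)$, let $\mathbb M(G)$ be the real vector space with coordinates $M_C(z)$. Here $C$ ranges over the nonempty $\Lambda$-connected sets and $z\in\{\pm1\}^{\mathrm{Pa}(C)}$. By (1), every $P_U$ is a polynomial function of this *moment vector*.

The next lemma is an interventional counterpart of Evans's theorem on margins of Bayesian networks [9], combined with Meek's argument for generic faithfulness [13].

**Lemma 7.** *Every point sufficiently close to $0$ in $\mathbb M(G)$ is the moment vector of a model with graph $G$. Moreover, there is a nonzero polynomial on $\mathbb M(G)$ such that every model whose moment vector is not a root is admissible.*

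### 6.2 Hiding a Latent and Hiding an Order

Say that $U$ *exposes* a non-adjacent pair $e$ if $e\subseteq U$ and $\mathrm{Pa}(e)\cap U=\emptyset$.

**Lemma 8.** *For every DAG $D$ there are admissible models with observable graph $D$, denoted $\mathcal M_0$ and $\mathcal M_e$ for each non-adjacent pair $e$, with the following properties. The latent graph of $\mathcal M_0$ is complete, and that of $\mathcal M_e$ lacks only $e$. The two models have the same $P_U$ unless $U$ exposes $e$.*

A *doubled path* is a directed path with a latent on each edge. Although its degrees are two, it supports the halving adversary known for complete DAGs [8].

**Lemma 9.** *Let $m=2^{k+1}$. There is a family of fewer than $4^m$ admissible doubled-path models on $m$ variables such that every deterministic algorithm with $k$ interventions misidentifies the order of some member.*

### 6.3 From Deterministic to Randomized Algorithms

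Many independent copies of a small hard instance defeat randomization. A related principle holds in distributed computing [6].

**Lemma 10.** *Let $\mathcal F$ be a family of $f$ admissible models on $m$ variables. Suppose every deterministic algorithm with $k$ interventions errs on some member. Then every randomized algorithm with $k$ interventions succeeds with probability at most $1/e$ on some disjoint union of $f$ members.*

**Theorem 5.** *Let $n\ge16$ and $2\le d\le b<n$, and consider admissible models with these parameters.*

*(a) Learning the ancestral relations requires at least $\lfloor\log n\rfloor$ interventions deterministically, and at least $\log\log n-3$ with success probability $2/3$.*

*(b) Even if $D$ is given, learning $\Lambda$ with probability $2/3$ requires at least $d^2/12$ interventions, and $\Omega(d^2\log b/\log d)$ interventions.*

The last bound uses a counting argument for covers by independent sets. A covering bound of this order is due to Eaton and Rödl [7].

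## 7 Conclusions

When the observable and latent degrees are both at most $d$, learning an admissible model takes $\Theta(d^2+\log\log n)$ interventions. The number of variables matters only for finding the ancestral relations.

Some questions remain. Our bounds differ by a factor of up to $O(\log d)$ when $b$ is much larger than $d$, and we do not claim optimality when $b$ is much smaller than $d$. As in [12], we count interventions of unrestricted size with exact tests, so the results say nothing about sample sizes. The constant in Theorem 4 is also very large.

## Appendix

### Proof of Lemma 1

In each part, the conditioning set consists of roots of the mutilated graph. An active path therefore has no collider. It consists of two directed paths, possibly trivial, leaving a common top node. All its nodes other than the top have an incoming edge, so they are free observed variables. By (F), dependence is equivalent to the existence of such a path.

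(a) Since $X$ is a root, it must be the top.

(b) An edge between free variables is an active path. For the second claim, consider the top of an active path. If it is free, the whole path lies in one component of $D[U]$. Otherwise it is a latent or an intervened variable, and its two children on the path lie in the components of $X$ and $Y$.

(c) A shared latent gives an active path. Conversely, consider a path that is active given $\mathrm{Pa}(X)$. Since $X$ has no free parent, the top is $X$, a member of $\mathrm{Pa}(X)$, or a latent parent of $X$.

The second case is blocked. In the first case the path has length at least two, so a free parent of $Y$ has a free parent, contrary to assumption. In the third case, the other child of the latent is either $Y$ or the start of a directed path to $Y$ inside $U$. Such a path must have length one, so this child would be a free parent of $Y$ sharing a latent with $X$. That is excluded, so the other child is $Y$. □

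### Proof of Lemma 2

Let $k=\sigma(K)$, and assign distinct $\lfloor k/2\rfloor$-subsets of $[k]$ to the colors. In intervention $i$, intervene on the variables whose subset contains $i$. No subset contains another, so for every edge $X\to Y$ some intervention acts on $X$ and leaves $Y$ free.

Record all dependent pairs $(X,Y)$ with $X$ intervened and $Y$ free. By Lemma 1(a), they include all edges and only ancestral relations. Their transitive closure is the answer. □

### Proof of Lemma 3

By Lemma 1(b), $H$ contains every edge of $D$ that is monochromatic in step 1. The labels therefore form a proper coloring. It remains to bound the degree of $H$.

For a fixed set $R$ of $r$ variables, let $\mathrm{cl}(R)$ be the union of the monochromatic components of $D$ that meet $R$. We claim that

$$\Pr\big(|\mathrm{cl}(R)|\ge r+t\big)\le2^{-t}\qquad\text{for integers }t\ge r.\tag{2}$$

If the event occurs, we can grow from $R$ a forest with $t$ monochromatic edges whose roots are the members of $R$. List its $r+t$ vertices in breadth-first order, and give each $d$ slots for its incident edges. The forest is determined by the $t$ slots that lead to new vertices. There are thus at most $\binom{d(r+t)}{t}\le(2ed)^t\le(6d)^t$ such forests. For each, all edges are monochromatic with probability $(12d)^{-t}$. This proves (2).

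Put $s=\lceil3\log n\rceil$. By (2) with $r=1$, all monochromatic components have at most $s$ vertices, except with probability $n2^{-s}$.

The same forest count shows that $D$ has at most $n(6d)^s$ connected sets $C$ of size at most $s$. For each, let $R_C$ consist of $C$ and all variables that share a latent or a parent with a member of $C$. Put $t=s(b+d^2+4)$, so that $|R_C|\le t$. By (2), all the sets $\mathrm{cl}(R_C)$ have size less than $2t$, except with probability

$$n(6d)^s2^{-t}\le n2^{-s}.$$

Here we used $\log(12d)\le d^2+4$.

If $C$ is the monochromatic component of $X$, Lemma 1(b) places every $H$-neighbor of $X$ in $\mathrm{cl}(R_C)$. So with probability at least $1-2/n^2$, the degree of $H$ is less than $2t$, and there are at most $24dt$ labels. □

### Proof of Theorem 3

For a non-source $X$, let

$$N(X)=\big(\mathrm{Ch}(X)\cup\mathrm{Ch}(p(X))\big)\setminus\{X\}.$$

Then $|N(X)|\le2d-2$. We show by induction that $L(X)\subseteq N(X)$ throughout.

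Under this hypothesis, the coloring constraints form a graph with an orientation of out-degree at most $2d-1$. Each of its subgraphs has a vertex of degree at most $4d-2$, so the required coloring exists.

Let $X$ lie in the class $U$. By construction, $U$ is disjoint from $L(X)\cup\{p(X)\}$. Suppose $R(X)$ is nonempty, with earliest member $Y$. By Lemma 1(a) there is a directed path from $p(X)$ to $Y$ through $U$. Let $Z$ be the predecessor of $Y$ on it. If $Z\notin\{p(X),X\}$, then $Z$ is an earlier member of $R(X)$, which is impossible. Hence $Y\in N(X)\setminus L(X)$. This maintains the invariant and shows that every variable retires within $2d-1$ rounds.

If $R(X)$ is empty, then $X$ has no child in $U$, since such a child would depend on $p(X)$. Each group in step 3 is therefore an independent set. When it is freed, Lemma 1(a) identifies exactly the parents of its members. Sources have no parents, so all of $D$ is found.

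Steps 2 and 3 each use at most $(2d-1)(4d-1)\le8d^2$ interventions. □

### Proof of Lemma 4

Let $A_1\subseteq A$ and $B_1\subseteq B$ consist of the heads of matching edges. Put $A_0=A\setminus A_1$ and $B_0=B\setminus B_1$. The sets $A_0\cup B_0$ and $A_1\cup B_1$ are independent, so two interventions decide $A_0\times B_0$ and $A_1\times B_1$. By symmetry, it remains to treat $A_0\times B_1$.

Each $Y\in B_1$ has a unique parent $Y^-$ in $A\cup B$, and $Y^-\in A_0$. Free $A_0\cup B_1$. By Lemma 1(c), this decides every non-adjacent pair $(X,Y)$ for which $X$ and $Y^-$ share no latent. We know which pairs these are, because $\Lambda[A]$ is known.

For the other pairs, take a proper coloring $\gamma$ of $\Lambda[A_0]$ with at most $y+1$ colors. As in Lemma 2, choose $O(\log(2+y))$ sets of colors such that, for each ordered pair of distinct colors, some set contains the first and omits the second. For each chosen set $T$, free

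$$\{X\in A_0:\gamma(X)\in T\}\ \cup\ \{Y\in B_1:\gamma(Y^-)\notin T\}.$$

This is an independent set. If $X$ and $Y^-$ share a latent, their colors differ, so one of these sets contains both $X$ and $Y$. □

### Proof of Lemma 5

We use the general local lemma [4]. Suppose events determined by independent variables have weights $w_E\in(0,1)$ with $\Pr(E)\le w_E\prod(1-w_{E'})$, where the product is over the other events that share a variable with $E$. Then with positive probability none of the events occurs.

Color the vertices independently and uniformly. For each vertex and each of the three graphs, take the event that the required bound fails there. If the graph has degree bound $z$, Hoeffding's inequality bounds the probability by $2\exp(-2zx^{-2/3})$. Give this event weight $z^{-2}$.

The events involving the color of one vertex have total weight at most $2/x+1/y\le3/x$. An event with degree bound $z$ involves at most $z$ vertices. Since $1-w\ge e^{-2w}$ for $w\le1/2$, its product is at least

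$$\exp(-6z/x)\ge\exp(-zx^{-2/3}).$$

It therefore suffices that $2\exp(-zx^{-2/3})\le z^{-2}$. This holds because $zx^{-2/3}\ge z^{1/3}\ge\ln(2z^2)$ for $z\ge x\ge10^6$. □

### Proof of Lemma 6

Set $x_0=x$ and $x_{j+1}=\rho(x_j)x_j$, stopping at the first index $J$ with $x_J<h$. For $j<J$ we have $\rho(x_j)\le0.51$. Hence

$$\sum_{j<J}x_j^{-1/3}\le\frac{0.01}{1-0.51^{1/3}}<0.05.$$

Since $x_{j+1}=\frac12x_j(1+2x_j^{-1/3})$, it follows that

$$2^{-j}x\le x_j\le2^{1-j}x\qquad(0\le j\le J).\tag{3}$$

Also $x_J\ge1$, so $2^J\le2x$. Put $y_j=x_j\max\{1,b/x\}$. For $b$ we may use the actual degree of the known graph $\Lambda[A]\cup\Lambda[B]$.

Call a pair $A'\subseteq A$, $B'\subseteq B$ a *level-$j$ pair* if:

- $D[A']\cup D[B']$ has degree at most $x_j$;
- the edges of $D$ between $A'$ and $B'$ form a graph of degree at most $x_j$;
- $\Lambda[A']\cup\Lambda[B']$ has degree at most $y_j$.

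The pair $(A,B)$ has level 0. Given a level-$j$ pair with $j<J$, apply Lemma 5 to these three known graphs. This splits each side in two, and all four resulting pairs have level $j+1$. Thus, without any intervention, we partition $A\times B$ into at most $4^J\le4x^2$ products of level-$J$ pairs.

For each such pair, $D[A'\cup B']$ has degree less than $2h$. Color this graph with at most $4h^2+1$ colors so that vertices within distance two have different colors. A color class of $A'$ and a color class of $B'$ then induce a matching between the two classes. Lemma 4 decides their non-adjacent pairs with $O(\log(2+y_J))=O(\log(2+b/x))$ interventions. Since $h$ is an absolute constant, there are $O(x^2)$ applications in total. □

### Proof of Theorem 4

We recall the do-see procedure of [12]. Greedily partition the edges of $D$ into at most $2d^2$ induced matchings. For each matching, first free all its endpoints, and then free only its heads. For every edge $X\to Y$ of the matching, these two interventions give the two distributions in (DS), because all other parents of $X$ and $Y$ are intervened on. The distributions are equal if $X$ and $Y$ share no latent, and differ otherwise by (DS).

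Next, LearnLatents$(W,x)$ determines $\Lambda[W]$. In step 1, Lemma 1(c) decides the pairs within each independent set, and Lemma 6 decides the rest. In step 2, Lemma 5 is applied to $D[W]$ and two empty graphs. By induction, step 3 supplies the knowledge that Lemma 6 needs in step 4.

At depth $j$ there are $2^j$ calls, with parameter $x_j$ satisfying (3) for $x=d$. Apart from its recursive calls, each uses $O(x_j^2\log(2+b/x_j))$ interventions. The total is

$$O\Big(\sum_{j\ge0}2^j\cdot\frac{d^2}{4^j}\big(j+\log(2+b/d)\big)\Big)=O\big(d^2\log(2+b/d)\big).\qquad\square$$

### Proof of Lemma 7

**Realizing the moments.** For each coordinate $\alpha=(C,z)$, fix a spanning tree $\tau_\alpha$ of $\Lambda[C]$. Let the latent on each edge $e\in\tau_\alpha$ carry a uniform sign $R_{e,\alpha}$, with all these signs independent.

Given real numbers $\kappa_\alpha$, choose numbers $\theta_{i,\alpha}$ for $i\in C$ that have equal absolute values and product $\kappa_\alpha$. Define

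$$\mu_i=\sum_{\alpha=(C,z):\ i\in C}\theta_{i,\alpha}\,\mathbf 1\big[x_{\mathrm{Pa}(i)}=z_{\mathrm{Pa}(i)}\big]\prod_{e\in\tau_\alpha:\ i\in e}R_{e,\alpha}.$$

If $\kappa$ is small enough, then $|\mu_i|<1$, and these means define a model with graph $G$.

A term in the expansion of $\prod_{i\in T}\mu_i$ assigns some $\alpha$ to each $i\in T$. The sign $R_{e,\alpha}$ appears once for each endpoint of $e$ that is assigned $\alpha$. So the term has mean zero unless, for every $\alpha=(C,z)$ that is used, all vertices of $C$ lie in $T$ and are assigned $\alpha$. Consequently

$$M_T(x)=\sum_{\Pi}\ \prod_{C\in\Pi}\kappa_{(C,\,x_{\mathrm{Pa}(C)})},$$

where $\Pi$ ranges over the partitions of $T$ into $\Lambda$-connected sets.

For connected $C$, this expresses $M_C(z)$ as $\kappa_{(C,z)}$ plus a polynomial, without constant term, in the coordinates of $\kappa$ for proper subsets of $C$. Solving by induction on $|C|$ gives $\kappa$ as a polynomial function of $M$ that vanishes at $0$. Every sufficiently small $M$ is therefore realized.

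**Admissibility.** There are finitely many ways to violate (F) or (DS), and by (1) each is a system of polynomial equations in $M$. It suffices to give, for each system, one binary model on $G$ that fails it. We then take one nonzero polynomial from each system and multiply them.

A violation of (DS) on the edge $X\to Y$ means $F_{\{X,Y\}}=F_{\{X\}}F_{\{Y\}}$. This fails when $X$ and $Y$ both copy a uniform sign from their shared latent.

For (F), it is enough to consider single variables $X,Y$ that are d-connected given a set $Z$ in a mutilated graph. We use the standard construction from [13]. Take an active path with the fewest colliders, and a shortest directed path from each collider to $Z$. These directed paths are pairwise disjoint and meet the active path only at their starting points. Otherwise, rerouting at an intersection would give an active path with fewer colliders. The union of all these paths is thus a tree.

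Let the roots of this tree be independent uniform signs, and let each other node of the tree be the product of its parents in the tree. Let all remaining variables be independent uniform signs. Intervened variables in the tree are roots, so this is consistent with the intervention. Given $Z$, the variable $X$ is uniform, while $XY$ is the known product of the values at the ends of the directed paths. Hence $X$ and $Y$ are dependent given $Z$. □

We use the following consequence twice.

**Observation.** *Consider finitely many polynomial maps from one affine space, each onto a space $\mathbb M(G)$ and each sending a common point $o$ to $0$. Then there is a point all of whose images are moment vectors of admissible models.*

Indeed, the polynomials of Lemma 7 pull back to nonzero polynomials because the maps are onto. Any point sufficiently close to $o$ that avoids their roots will do.

### Proof of Lemma 8

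Let $G_0$ and $G_e$ be the graphs in the statement. In $G_0$ every nonempty set is $\Lambda$-connected. In $G_e$ the only exception is $e=\{X,Y\}$ itself.

Given $M\in\mathbb M(G_0)$, put $\delta=M_e-M_{\{X\}}M_{\{Y\}}$. Since $e$ is non-adjacent, $\mathrm{Pa}(e)$ is disjoint from $e$. Define

$$M'_{e\cup S}=M_{e\cup S}-(-1)^{|S|}x^S\delta\qquad\text{for }S\subseteq\mathrm{Pa}(e),$$

and $M'_T=M_T$ for all other $T$. Each correction depends only on $x_{\mathrm{Pa}(e)}$, and $M'_e=M'_{\{X\}}M'_{\{Y\}}$. Thus $M'$ gives a point of $\mathbb M(G_e)$, with the correct moment for the disconnected set $e$.

If $e\not\subseteq U$, then $F'_U=F_U$. If $e\subseteq U$, then (1) gives

$$F'_U-F_U=-x^e\delta\sum_{S\subseteq\mathrm{Pa}(e)\cap U}(-1)^{|S|},$$

which vanishes unless $U$ exposes $e$.

The map $M\mapsto M'$ is polynomial and fixes $0$. It is onto, because any point of $\mathbb M(G_e)$ extends to a point of $\mathbb M(G_0)$ with $\delta=0$. Apply the Observation to these maps and the identity map. □

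### Proof of Lemma 9

**Describing a doubled path by kernels.** Consider the order $1,\dots,m$. The $\Lambda$-connected sets are the intervals, and $F_U$ is the product of $F_I$ over the maximal intervals $I$ of $U$. Group the terms of (1) that contain $i$ by their last maximal interval. This gives

$$F_{[j,i]}=F_{[j,i-1]}+\sum_{l=j}^{i}F_{[j,l-2]}\;x^{[l,i]}M_{[l,i]},\tag{4}$$

where $F=1$ for empty intervals.

Take arbitrary kernels $Q_j(x_j,\dots,x_m\mid x_{j-1})$ for $1\le j\le m$, with no conditioning variable for $j=1$. We allow negative entries, so that lists of kernels form an affine space. Prescribe $F_{[j,i]}$ to be $2^{i-j+1}$ times the marginal of $Q_j$ on $x_j,\dots,x_i$.

Solve (4) for $M_{[j,i]}$ by induction on the length of the interval. The difference $F_{[j,i]}-F_{[j,i-1]}$ averages to zero over $x_i$, so it equals $x_i$ times a function of $x_{j-1},\dots,x_{i-1}$. By induction, so does each term with $l>j$. Hence $M_{[j,i]}$ depends only on $x_{j-1},\dots,x_{i-1}$, which are exactly the parents of $[j,i]$.

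We have thus defined a polynomial map from lists of kernels to $\mathbb M(G)$, and it sends the uniform kernels to $0$. It is onto: for any $M$, (4) shows that $F_{[j,i]}$ averages over $x_i$ to $F_{[j,i-1]}$, so these functions come from a list of kernels.

**The family.** Choose one distribution $Q$ on all $m$ variables. Also choose one kernel $Q_{v,T}(x_T\mid x_v)$ for every variable $v$ and nonempty set $T\not\ni v$. For an order $\pi$, use

$$Q_1=Q,\qquad Q_j=Q_{\pi(j-1),\,\{\pi(j),\dots,\pi(m)\}}\quad(j\ge2).$$

For each $\pi$, the resulting map to moment vectors is polynomial and onto. By the Observation, one choice of kernels gives an admissible model $\mathcal M_\pi$ for every $\pi$.

Suppose two orders agree in their first $t$ positions, and let $I$ be the set of remaining variables. If $I\subseteq U$ or $I\cap U=\emptyset$, the two models have the same $P_U$. Indeed, the maximal intervals of $U$ are the same sets of variables in both orders. Each starts at a position $j\le t+1$, and so uses the same kernel in both models.

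**The adversary.** Maintain a prefix of the order and the set $I$ of unplaced variables. Initially the prefix is empty. When the algorithm asks for $U$, choose $I'\subset I$ of size $|I|/2$ that lies entirely inside or entirely outside $U$. Append $I\setminus I'$ to the prefix in increasing order of index, and replace $I$ by $I'$. All completions of the new prefix give the same $P_U$, and the adversary returns it.

After $k$ interventions, two variables remain unplaced. Both completions agree with all the answers, so the algorithm errs on one of them. An order arising in this way is determined by nested sets of sizes $m/2,m/4,\dots,1$. There are at most $2^{m+m/2+\dots+2}<4^m$ such orders, and their models form the family. □

### Proof of Lemma 10

For a finite set $E$ of models, let $v_j(E)$ be the largest number of its members on which a deterministic algorithm with $j$ interventions is correct. Then $v_0(E)$ is the largest number of members with the same graph, and

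$$v_{j+1}(E)=\max_U\sum_{E'}v_j(E'),$$

where $E'$ ranges over the classes of members of $E$ with the same $P_U$.

Consider a product $E_1\times\dots\times E_f$ of sets of models on disjoint blocks of variables. The set $U$ can be chosen separately in each block, and the classes of the product are products of classes. By induction on $j$,

$$v_j(E_1\times\dots\times E_f)=\prod_i v_j(E_i).$$

By hypothesis $v_k(\mathcal F)\le f-1$. So every deterministic algorithm with $k$ interventions is correct on at most a fraction $(1-1/f)^f\le1/e$ of $\mathcal F^f$. Averaging over the random choices of a randomized algorithm proves the lemma. □

### Proof of Theorem 5

Disjoint unions of admissible models are admissible, because their distributions factor over the blocks. In particular, we may pad an instance to $n$ variables by adding isolated uniform signs.

**(a)** The ancestral relations of a doubled path determine its order. By Lemma 9, a deterministic algorithm with $k$ interventions fails whenever $2^{k+1}\le n$. It therefore needs at least $\lfloor\log n\rfloor$ interventions.

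Let $m=2^{k+1}$. By Lemmas 9 and 10, a randomized algorithm with $k$ interventions fails whenever $m4^m\le n$. This holds if $m\le\frac13\log n$. Success therefore requires $k>\log\log n-\log6>\log\log n-3$.

**(b)** Put $r=\lfloor(d+1)/2\rfloor$, and let $D$ consist of two disjoint complete DAGs on $r$ vertices each. The models of Lemma 8 have both degrees at most $d$. In any intervention, at most one free vertex of each complete DAG has no free parent. So each intervention exposes at most one of the $r^2$ non-adjacent pairs.

Run the algorithm on $\mathcal M_0$ and $\mathcal M_e$ with the same random choices. Unless the run on $\mathcal M_0$ exposes $e$, the outputs coincide and at most one is correct. Hence that run exposes each $e$ with probability at least $1/3$. Summing over $e$ gives $k\ge r^2/3\ge d^2/12$.

This also proves the second bound when $b<(6d)^8$, since then $\log b/\log d=O(1)$. Suppose now that $b\ge(6d)^8$. Redefine $r=\lfloor d/2\rfloor+1$, and put $w=\lfloor b^{1/8}\rfloor$ and $m=rw\le b^{1/4}$.

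Consider the following graphs on an array with $r$ rows and $w$ columns. Each column is a clique, and every two rows are joined by an additional perfect matching given by a derangement. These graphs have degree $2(r-1)\le d$. There are at least $(w!/3)^{r(r-1)/2}$ of them.

A list of independent sets that covers all non-edges determines the graph. Each independent set contains at most one vertex per column, so there are at most $(r+1)^{wk}$ lists of length $k$. Hence one of the graphs needs at least

$$\frac{r(r-1)\log(w!/3)}{2w\log(r+1)}=\Omega\Big(\frac{d^2\log b}{\log d}\Big)\tag{5}$$

independent sets to cover its non-edges.

Orient this graph acyclically, and let $\mathcal F$ be the family given by Lemma 8. It has at most $m^2$ members, each of latent degree less than $m\le b$. A deterministic algorithm that is correct on all of $\mathcal F$ must expose every non-edge when run on $\mathcal M_0$. The sets $\{X\in U:\mathrm{Pa}(X)\cap U=\emptyset\}$ from that run are independent and cover all non-edges. So the algorithm uses at least the number of interventions in (5). Since $m|\mathcal F|\le m^3\le n$, Lemma 10 gives the same bound for randomized algorithms. □
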